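# The Metric Spaces in Which Lipschitz Regression Admits Design Adaptive Prediction

Claude

*Autonomous unpublished manuscript*

This paper studies the prediction of a Lipschitz regression function at the next point of a design with an arbitrary unknown law. The design lies in a separable metric space, the errors are Gaussian and independent of the design, and the Lipschitz constant and the noise level are known. An estimate is called design adaptive if, under every sampling law, its maximal squared error risk is within a fixed factor of the minimax risk of a statistician who knows that law. We show that such an estimate exists if and only if the space admits padded random partitions and is equivalent to a snowflake. In that case Guerre's nearest neighbor estimate is design adaptive. For sampling laws under which his random rate varies by at most a factor of two, padded partitions alone are necessary and sufficient. For Hölder functions of order $\alpha\le 1$ on a cube, adaptation to all sampling laws is thus possible exactly when $\alpha<1$. It is impossible in infinite-dimensional normed spaces.

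*AMS subject classifications:* 62G08, 62C20, 46B85.

*Key words and phrases:* arbitrary sampling, conditional inference, design adaptation, local nondeterminism, nearest neighbors, padded decomposition.

## 1. INTRODUCTION

Let $(\mathscr X,d)$ be a separable metric space and let $(X_1,\dots,X_{n+1})$ have an arbitrary law $P$ on $\mathscr X^{n+1}$, called the sampling law. We observe these points and the responses

$$Y_i=m(X_i)+\sigma\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$

where the $\varepsilon_i$'s are independent standard normal variables, independent of all the $X_i$'s. The function $m$ belongs to the set $C(L)$ of $L$-Lipschitz functions, and $L,\sigma>0$ are known. The aim is to estimate $m(X_{n+1})$. The maximal risk of an estimate $\tilde m$ and the minimax risk are

$$\mathcal R(\tilde m,P)=\sup_{m\in C(L)}\mathbb E\big(\tilde m-m(X_{n+1})\big)^2,\qquad \mathcal M(P)=\inf_{\tilde m}\mathcal R(\tilde m,P). \tag{1.2}$$

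The best estimate in (1.2) may depend on $P$. This setting covers forecasting as in Kulkarni and Posner (1995), estimation at a fixed point, and integrated risks with respect to a measure that may depend on the design.

Guerre (2000) removed the nuisance parameter $P$ by conditioning on the design. Let $N_n(x,h)$ be the number of $i\le n$ with $d(x,X_i)\le h$, and put

$$B_n(x)=\min\{h\ge0:\ L^2h^2N_n(x,h)\ge\sigma^2\},\qquad \hat R_n(x)=\frac1{LB_n(x)}. \tag{1.3}$$

His estimate $\hat m_n(x)$ averages the responses of the $k$ nearest neighbors of $x$, keeping ties together. The number $k$ minimizes $\max(L^2H_k^2,\sigma^2/k)$, where $H_k$ is the distance to the $k$th neighbor. His inequality (2.8) and Lemma 2 show that the conditional mean squared error of $\hat m_n(x)$ is at most $2\hat R_n(x)^{-2}$. Writing $B=B_n(X_{n+1})$ and $\hat R=\hat R_n(X_{n+1})$, we get

$$\mathcal R(\hat m_n,P)\le 2\,\mathbb E\hat R^{-2}\qquad\text{for every }P. \tag{1.4}$$

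Guerre proved that $\hat m_n(x)$ is consistent whenever any estimate is. He also checked that its rate is optimal for standard designs on an interval, and suggested that it adapts to the design in general. This is the question studied here.

The difficulty is that $m$ is fixed before the design is drawn. For each realization some function is hard to estimate, but there may be no function which is hard for most realizations. Conditioning can then lose information, as it does in other problems studied by Brown (1990) and Robins and Ritov (1997).

We show that the answer depends only on the geometry of $\mathscr X$. Some estimate is minimax up to a constant under every sampling law if and only if $\hat m_n$ is, and this happens if and only if $\mathscr X$ is a decomposable snowflake in the sense of Definitions 1 and 2 below.

Earlier optimality results restrict the sampling law or work conditionally.

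- Fan (1993) treats independent designs with a positive density, Gaïffas (2005) degenerate densities, and Kpotufe (2011) doubling measures.
- For a fixed design, Donoho (1994) and Armstrong and Kolesár (2018) give nearly exact solutions for linear functionals.
- Delattre and Gaïffas (2011) obtain random rates for dependent designs and compare them with minimax rates under mixing.

Necessary and sufficient conditions are available for consistency. Hanneke (2021) studies rules that are consistent under every process for which this is possible. Collins, Kumari and Pestov (2020) and Pestov (2025) describe, through the Nagata dimension, the complete separable spaces in which the $k-NN$ classifier is universally consistent. We know of no earlier characterization of this kind for minimax risks.

Section 2 gives lower bounds for $\mathcal M(P)$. Section 3 states the characterization and reduces its necessity part, which is the main difficulty, to a theorem on random Lipschitz functions. Section 4 treats examples and Section 5 concludes. The proofs of necessity are in the two appendixes.

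## 2. NONASYMPTOTIC LOWER BOUNDS FOR A KNOWN SAMPLING LAW

We use the standard two-point bound. Suppose that two mean vectors for $(Y_1,\dots,Y_n)$ are at Euclidean distance at most $\sigma\Delta$, and that the corresponding targets differ by $\delta$. The total variation distance between the two laws is at most $\Delta/2$, so the average of the two mean squared errors of any estimate is at least

$$(1-\Delta/2)\,\delta^2/4. \tag{2.1}$$

Apply this to the functions $\pm\frac L2\big(B-d(X_{n+1},\cdot)\big)_+$, for which $\Delta=1$ and $\delta=LB$. With (1.4), it gives

$$\hat R^{-2}/8\le\mathcal M(P)\le2\hat R^{-2}\qquad\text{if }P\text{ is a point mass.} \tag{2.2}$$

Thus $\mathbb E\hat R^{-2}$ is, up to constants, the expected conditional minimax risk. The ratio $\mathbb E\hat R^{-2}/\mathcal M(P)$ measures what is lost by conditioning.

**Definition 1.** The space $\mathscr X$ is *decomposable* with parameter $\beta\ge1$ if the following holds for every finite $S\subset\mathscr X$ and every $r>0$. There is a random partition of $S$ into cells of diameter at most $r$ such that each $x\in S$ is *padded* with probability at least $1/2$. Here $x$ is padded if its cell contains all $y\in S$ with $d(x,y)\le r/\beta$.

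**Definition 2.** The space $\mathscr X$ is a *snowflake* if there are $p>1$ and $D\ge1$ such that, for every finite sequence of points,

$$d(x_0,x_k)^p\le D\sum_{i=1}^k d(x_{i-1},x_i)^p. \tag{2.3}$$

The infimum of the sum in (2.3) over sequences with given endpoints is then a metric $\rho$, with $d^p/D\le\rho\le d^p$. So Definition 2 says that $d$ is equivalent to a power $\rho^{\alpha}$ of a metric, with $\alpha<1$.

**THEOREM 1.** *Let $\mathscr X$ be decomposable with parameter $\beta$. There is an absolute constant $c_0>0$ such that the following hold for all $n$, $L$, $\sigma$ and $P$.*

(a) *For every $h>0$, $\ \mathcal M(P)\ge c_0\beta^{-2}\,\mathbb E\big[\hat R^{-2}\,\mathbb 1(h<B\le2h)\big]$.*

(b) *If $\mathscr X$ is also a snowflake, then $\mathcal M(P)\ge c(p,D)\,\beta^{-2}\,\mathbb E\hat R^{-2}$, with $c(p,D)>0$.*

(c) *If $X_1,\dots,X_n$ are deterministic, then $\mathcal M(P)\ge c_0\beta^{-2}\,\mathbb E\hat R^{-2}$.*

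The prior used below puts random signs on padded cells and sums over scales. This construction comes from the metric embeddings of Assouad (1983) and Rao (1999).

*Proof of Theorem 1.* In (a) and (c), set $p=D=1$ and $\rho=d$. Fix a finite set $S\subset\mathscr X$ and a finite set $\mathcal H$ of scales. In (a), take $\mathcal H=\{h/3\}$. In (b) and (c), let $\mathcal H$ consist of integer powers of 2.

For each $r\in\mathcal H$, draw a partition as in Definition 1, and let $A^\circ$ be the set of padded points of the cell $A$. Put $s_r=(r/\beta)^p/(2D)$ and

$$\varphi_{A}=\big(1-\rho(\cdot,A^\circ)/s_r\big)_+,\qquad g_r=r\sum_A\xi_{r,A}\,\varphi_A .$$

The $\xi_{r,A}$'s are independent symmetric signs, and $\varphi_A=0$ if $A^\circ$ is empty. Distinct sets $A^\circ$ are more than $2s_r$ apart for $\rho$, so the sets $\{\varphi_A>0\}$ are disjoint. Each has $d$-diameter at most $3r$. Also,

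$$|g_r(x)-g_r(y)|\le2r\min\big\{1,\ 2D(\beta d(x,y)/r)^p\big\}. \tag{2.4}$$

We check that $g=\sum_{r\in\mathcal H}g_r$ is $\kappa$-Lipschitz, with $\kappa\ge1$ independent of $S$ and $\mathcal H$.

- In (a), take $\kappa=4\beta$.
- In (b), split the sum of (2.4) at $r=(2D)^{1/p}\beta d(x,y)$. Both parts are geometric series, and we get $\kappa=\{4+2/(1-2^{1-p})\}(2D)^{1/p}\beta$.
- In (c), $B_n(\cdot)$ is a deterministic 1-Lipschitz function. Replace $A^\circ$ by its intersection with $\{5r/2<B_n\le13r/2\}$. Then $g_r$ vanishes outside $\{2r<B_n<7r\}$. At most two scales contribute at any point, so we may take $\kappa=16\beta$.

Let the prior be the law of $m=Lg/\kappa$. Fix a realization of the design, with $X_{n+1}=x$. Suppose that $3r<B\le6r$ for some $r\in\mathcal H$, and that $d(x,x')^p\le s_r/2$ for some $x'\in S$. With probability at least $1/2$, the point $x'$ lies in some $A^\circ$ at scale $r$. This remains true after the modification in (c), since $d(x,x')\le r/4$ there.

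On that event $\varphi_A(x)\ge1/2$, and $\varphi_A$ vanishes outside the ball of radius $3r$ about $x$. Condition on the partitions and on all signs except $\xi_{r,A}$. Flipping that sign changes $m(x)$ by at least $Lr/\kappa$. By (1.3), it moves the mean vector by a squared distance of at most

$$(2Lr/\kappa)^2N_n(x,3r)\le4\sigma^2/9 .$$

By (2.1), the Bayes risk for this realization is at least

$$\frac12\cdot\frac23\cdot\frac{L^2r^2}{4\kappa^2}\ \ge\ \frac{\hat R^{-2}}{432\,\kappa^2}.$$

Integrate with respect to $P$ and let $S$ increase to a countable dense set. In (b) and (c), then let $\mathcal H$ increase to the set of all powers of 2. Monotone convergence concludes the proof. ∎

## 3. DESIGN ADAPTIVE ESTIMATION

A sampling law is called *steady* if there is a number $h$ such that $h<B\le2h$ almost surely. Under such a law the random rate has a deterministic order. Point masses are steady.

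**Definition 3.** A family of estimates $\tilde m$, one for each $(n,L,\sigma)$, is *design adaptive* over a class $\mathscr P$ of sampling laws if there is a constant $C$ such that

$$\mathcal R(\tilde m,P)\le C\,\mathcal M(P)\qquad\text{for all }n,L,\sigma\text{ and all }P\in\mathscr P.$$

The estimates may use the whole geometry of $\mathscr X$ and need not be linear. The next theorem is the counterpart, for minimax risks, of the consistency criterion in Theorem 2 of Guerre (2000).

**THEOREM 2.** *Consider the model* (1.1) *on a separable metric space $\mathscr X$, and let $\mathscr P$ be the class of all sampling laws. The following statements are equivalent.*

1. *Some family of estimates is design adaptive over $\mathscr P$.*
2. *The nearest neighbor estimate $\hat m_n$ is design adaptive over $\mathscr P$.*
3. *There is a constant $\Gamma$ such that $\mathbb E\hat R^{-2}\le\Gamma\,\mathcal M(P)$ for all $n,L,\sigma$ and all $P\in\mathscr P$.*
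4. *The space $\mathscr X$ is decomposable and is a snowflake.*

*If $\mathscr P$ is instead the class of steady laws, then Statements* 1, 2 *and* 3 *are equivalent to*

4′. *The space $\mathscr X$ is decomposable.*

*When $\mathscr X$ is bounded, both equivalences remain true with $L$ and $\sigma$ fixed.*

To prove necessity we pass through a form of local nondeterminism, a notion introduced for Gaussian processes by Berman (1973) and Pitt (1978). For a finite set $S\subset\mathscr X$, write

$$Z(x,r)=\{y\in S:\ d(x,y)\ge r\}.$$

**Definition 4.** Let $0<c<1$ and let $\mathcal H$ be a finite set of positive numbers. A square integrable random 1-Lipschitz function $f$ on $S$ is *$c$-unpredictable at the scales $\mathcal H$* if

$$\mathbb E\Big(f(x)-\sum_{y\in Z(x,r)}a_yf(y)\Big)^2\ge c^2r^2 \tag{3.1}$$

for all $x\in S$, all $r\in\mathcal H$, and all real weights $a_y$ summing to one. The space has property $(U)$ if, for some fixed $c$, such a function exists for every finite $S$ and every $\mathcal H$. It has property $(U_1)$ if this holds whenever $\mathcal H$ is a single scale.

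**PROPOSITION 1.** *Statement* 1 *implies $(U)$ when $\mathscr P$ is the class of all laws, and $(U_1)$ when $\mathscr P$ is the class of steady laws. If $\mathscr X$ is bounded, Statement* 1 *for one pair $(L,\sigma)$ suffices.*

*Proof of Proposition 1.* See Appendix A.

**THEOREM 3.** *If $\mathscr X$ has property $(U_1)$ with constant $c$, then it is decomposable with $\beta\le C_0c^{-26}$, where $C_0$ is absolute. If it has property $(U)$, then it is also a snowflake.*

*Proof of Theorem 3.* See Appendix B.

*Proof of Theorem 2.* By Theorem 1, Statement 4 implies Statement 3 for all laws, and Statement 4′ implies it for steady laws. Statement 3 implies Statement 2 by (1.4), and Statement 2 implies Statement 1. Proposition 1 and Theorem 3 close the two cycles. ∎

It follows that $(U_1)$ is equivalent to decomposability. The result is also quantitative. Let $\beta$ be the infimum of the parameters in Definition 1, and let $\Gamma$ be the best constant in Statement 3 for steady laws. Then

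$$c_1\,\beta^{1/13}\le\Gamma\le C_1\,\beta^2, \tag{3.2}$$

with absolute constants. The upper bound is Theorem 1(a), and the lower bound is checked in Appendix A.

The only upper bounds on risks used in the proofs concern linear estimates. Hence Theorem 2 is unchanged if the supremum in (1.2) also runs over all errors that are conditionally centered and uncorrelated with variance at most $\sigma^2$, as in Guerre's model.

## 4. EXAMPLES OF SPACES AND DESIGNS

### 4.1. *Hölder Classes on Decomposable Spaces*

The following spaces are known to be decomposable:

- doubling spaces, including finite-dimensional normed spaces (Gupta, Krauthgamer and Lee, 2003);
- weighted trees, planar graphs, and graphs excluding a fixed minor (Klein, Plotkin and Rao, 1993);
- spaces of finite Assouad–Nagata dimension (Naor and Silberman, 2011).

The Hölder class of order $\alpha\in(0,1)$ for $d$ is the Lipschitz class for $d^\alpha$. The metric $d^\alpha$ is always a snowflake, and it is decomposable exactly when $d$ is.

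**COROLLARY 1.** *For Hölder regression of order $\alpha\in(0,1)$ in the model* (1.1), *design adaptation over all sampling laws is possible if and only if $(\mathscr X,d)$ is decomposable. It is then achieved by $\hat m_n$ computed with the metric $d^\alpha$.*

No independence, mixing or recurrence is needed. The corollary covers unit root and trended designs, for instance.

### 4.2. *Lipschitz Functions on an Interval*

A space containing a segment is not a snowflake, as one sees by cutting the segment into $k$ equal pieces in (2.3).

**COROLLARY 2.** *For Lipschitz regression on $[0,1]^N$ in the model* (1.1), *with any fixed $L$ and $\sigma$, no estimate is design adaptive over all sampling laws. The estimate $\hat m_n$ is design adaptive over steady laws.*

The mechanism is easy to see on $[0,1]$. Take $L=1$, choose a level uniformly among the first $k$, and choose a dyadic interval $[x-r,x+r]$ uniformly at that level. Orthogonality of the Haar expansion of $m'$ gives

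$$\mathbb E\Big[r^{-2}\Big(m(x)-\frac{m(x-r)+m(x+r)}2\Big)^2\Big]\le\frac1k\qquad\text{for all }m\in C(1).$$

So no single function is hard to interpolate at all these scales.

The loss is at most logarithmic. On a bounded decomposable space, $B$ ranges over $O(\log n)$ dyadic scales when $L$ and $\sigma$ are fixed. Theorem 1(a) then gives $\mathcal R(\hat m_n,P)=O(\log n)\,\mathcal M(P)$, uniformly in $P$.

### 4.3. *Infinite Dimension and Expanders*

Let $\mathscr X$ be a separable infinite-dimensional normed space. By Dvoretzky's theorem, for each $N$ it has an $N$-dimensional subspace with a Euclidean norm satisfying $|\cdot|\le\|\cdot\|\le\frac32|\cdot|$. Take $n=L=1$ and $\sigma=N^{-1/2}$. Let $X_1$ be uniform on the Euclidean unit sphere, and let $X_2=-X_1$.

This law is steady, with $2\le B\le3$. By the Poincaré inequality on the sphere, the estimate $Y_1$ has maximal risk $O(1/N)$. So Statement 3 fails and $\mathscr X$ is not decomposable. By Theorem 2, no estimate is design adaptive, even over steady laws, for any Hölder order $\alpha\le1$.

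The exponent 2 in (3.2) cannot be lowered. A 3-regular expander on $N$ vertices has $\beta=O(\log N)$, as does every $N$-point space (Bartal, 1996). A fixed fraction of its pairs have their distance in some interval $(h,2h]$, with $h$ of order $\log N$. Let $(X_1,X_2)$ be uniform on these pairs, with $n=L=\sigma=1$. The spectral gap shows that $Y_1$ has bounded risk, while $\hat R^{-2}$ is of order $\log^2N$.

### 4.4. *Exchangeable Designs*

Mixtures of independent and identically distributed designs already reveal the loss from conditioning.

**PROPOSITION 2.** *Suppose that Statement* 3 *holds, uniformly in $n$, $L$ and $\sigma$, for all finite mixtures of laws under which $X_1,\dots,X_{n+1}$ are independent and identically distributed. Then $\mathscr X$ is a decomposable snowflake.*

*Proof of Proposition 2.* See Appendix A.

## 5. CONCLUSION AND FURTHER COMMENTS

For Lipschitz regression with known $L$ and $\sigma$, Guerre's estimate is design adaptive in every space where design adaptation is possible. These are also the spaces in which conditioning on the design costs at most a constant factor. Decomposability allows one prior to be least favorable at all locations. The snowflake condition allows it to be least favorable at all scales.

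Our necessity proofs use laws under which the prediction point and the design are dependent. We have not shown that decomposability is necessary when only independent and identically distributed designs, or only deterministic designs, are allowed. For the latter, Theorem 1(c) shows that it is sufficient.

We also do not know whether $\Gamma$ in (3.2) is always of order $\beta^2$. Unknown $L$, and designs that react to past responses, are not treated.

## APPENDIX A

Dividing the responses by $L$, we take $L=1$. For given $S$ and $\mathcal H$, let $\tau=(x,r)$ range over the pairs in $S\times\mathcal H$ for which $Z(x,r)$ is not empty.

**Lemma 1.** *Suppose that no random function on $S$ is $\epsilon$-unpredictable at the scales $\mathcal H$. Then there are a probability vector $(\lambda_\tau)$ and weights $a^\tau$ on $Z(x,r)$, each summing to one, such that*

$$\sum_\tau\lambda_\tau r^{-2}\Big(m(x)-\sum_y a^\tau_y m(y)\Big)^2\le\epsilon^2\qquad\text{for all }m\in C(1). \tag{A.1}$$

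*Proof of Lemma 1.* Let $\mathcal Q$ be the convex hull of the matrices $ff^\top$, where $f$ is 1-Lipschitz on $S$ and vanishes at a fixed point. This is a compact convex set. Each of its elements is the second moment matrix of a random 1-Lipschitz function.

For $Q\in\mathcal Q$, let $F_\tau(Q,a)$ be the left side of (3.1) divided by $r^2$. It is linear in $Q$ and convex in $a$. Thus $V_\tau(Q)=\inf_aF_\tau(Q,a)$ is concave and upper semicontinuous, and by assumption $\max_Q\min_\tau V_\tau(Q)<\epsilon^2$.

The minimax theorem gives $\lambda$ with $\max_Q\sum_\tau\lambda_\tau V_\tau(Q)<\epsilon^2$. A second application exchanges the maximum over $Q$ with the infimum over $(a^\tau)$. This proves (A.1), whose left side is unchanged when a constant is added to $m$. ∎

We turn (A.1) into a sampling law. Put $W=\sum_\tau\lambda_\tau r^{-2}$, and fix positive integers $k_r$. Let $P_\tau$ be the point mass under which:

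- $X_{n+1}=x$;
- $k_r$ of the first $n$ points equal $x$;
- the other points are spread as evenly as possible over $Z(x,r)$.

Let $P=W^{-1}\sum_\tau\lambda_\tau r^{-2}P_\tau$. Consider the rule $\sum_ya^\tau_y\bar Y_y$, where $\bar Y_y$ is the mean response at $y$. Its average squared bias is at most $\epsilon^2/W$, and its variance tends to zero as $n$ grows. The rule uses $\tau$, but averaging it over the conditional law of $\tau$ given the design yields an estimate with no larger risk. Hence, for large $n$,

$$\mathcal M(P)\le2\epsilon^2/W. \tag{A.2}$$

*Proof of Proposition 1.* The last step is the superefficiency argument of Brown and Low (1996). Let $\tilde m$ be design adaptive with constant $C\ge1$. Put $t=1+\sqrt{2C}$ and fix $0<\epsilon<e^{-t^2}/(4C)$, so that $t\sqrt\epsilon<1$.

Suppose that for some $S$ and $\mathcal H$ there is no $\epsilon$-unpredictable function. Choose $\sigma$ with $\sigma^2\ge\epsilon r^2$ for all pairs $\tau$. If $\mathscr X$ is bounded, we can keep $\sigma$ fixed and instead require from the start that $\epsilon\,\mathrm{diam}(\mathscr X)^2\le\sigma^2$.

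In the construction above, take $k_r=\lceil\sigma^2/(\epsilon r^2)\rceil$. Then $v_r=\sigma^2/k_r$ satisfies

$$\epsilon r^2/2\le v_r\le\epsilon r^2 .$$

Under $P_\tau$ we have $B^2=v_r$. In particular, $P$ is steady when $\mathcal H$ is a single scale.

Apply design adaptation to $P$ at $m=0$. By (A.2), there is a pair $\tau$ for which, under $P_\tau$,

$$\mathbb E_0\tilde m^2\le2C\epsilon^2r^2\le4C\epsilon v_r .$$

Now let $m_1=(t\sqrt{v_r}-d(x,\cdot))_+$, which vanishes on $Z(x,r)$. Under $P_\tau$, the likelihood ratio of $m_1$ against $0$ has second moment $e^{t^2}$. The Cauchy–Schwarz inequality gives

$$\mathbb E_{m_1}\tilde m\le\big(4C\epsilon e^{t^2}v_r\big)^{1/2}<\sqrt{v_r}.$$

Design adaptation also applies to the point mass $P_\tau$. By (2.2), the risk of $\tilde m$ at $m_1$ is at most $2Cv_r$. Therefore

$$\mathbb E_{m_1}\tilde m\ge(t-\sqrt{2C})\sqrt{v_r}=\sqrt{v_r},$$

a contradiction. So the required property holds with $c=\epsilon$. ∎

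*Proof of the lower bound in* (3.2). Suppose that $(U_1)$ fails with constant $\epsilon$ at scale $r$. Take $\sigma=r$ and $k_r=1$. Then $B=r$ and $W=r^{-2}$, so (A.2) gives $\Gamma\ge1/(2\epsilon^2)$. Since $\Gamma\ge1/2$ by (2.2), property $(U_1)$ holds with $c=(3\Gamma)^{-1/2}<1$. Now apply Theorem 3. ∎

*Proof of Proposition 2.* Suppose that $(U)$ fails with constant $\epsilon$, and draw $\tau$ with probability $\lambda_\tau r^{-2}/W$. Given $\tau$, let the $X_i$'s be independent, equal to $x$ with probability $1/n$, and otherwise uniform on $Z(x,r)$. For $n\ge2$, the event that $X_{n+1}=x$ and $x$ has not been observed has probability at least $1/(4n)$. On this event $B\ge r$, so $\mathbb E\hat R^{-2}\ge1/(4nW)$.

If every point of $Z(x,r)$ has been observed, predict by $\sum_ya^\tau_y\bar Y_y$ when $X_{n+1}=x$, and by $\bar Y_{X_{n+1}}$ otherwise. In the remaining case, whose probability is exponentially small in $n$, predict by $Y_1$. Average over $\tau$ as before.

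For $n$ large and then $\sigma$ small, this gives $\mathcal M(P)\le2\epsilon^2/(nW)$. Hence $\Gamma\ge1/(8\epsilon^2)$. So $(U)$ holds for small $c$, and Theorem 3 applies. ∎

## APPENDIX B

We prove Theorem 3. Unpredictability yields a band matrix of bounded trace norm. We show that the square root of its modulus is concentrated near the diagonal, and use this to build a partition of unity.

The use of square roots to obtain almost invariant vectors goes back to Connes (1976). Related equivalences between operator and metric localization, for spaces of bounded geometry, are due to Chen, Tessera, Wang and Yu (2008) and Sako (2014). Here the size of balls is unrestricted, and all radii must remain proportional to the scale.

Write $\|M\|_q$ for the $\ell^q$ (quasi-)norm of the singular values of a matrix, and $|M|=(M^*M)^{1/2}$. We use four classical inequalities. For the first three, see also Bhatia (1997).

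(i) (Powers and Størmer, 1970.) For positive semidefinite matrices, $\|M^{1/2}-N^{1/2}\|_2^2\le\|M-N\|_1$.

(ii) (Kosaki, 1984.) For square matrices, $\big\||M|-|N|\big\|_1^2\le2\|M+N\|_1\|M-N\|_1$.

(iii) (Hölder's inequality for singular values.) $\|MN\|_1\le\|M\|_2\|N\|_2$ and $\|MN\|_{2/3}\le\|M\|_1\|N\|_2$.

(iv) (Bernstein's inequality.) If $\psi(t)=\sum_j\gamma_je^{i\omega_jt}$ is a finite sum with $\omega_j\in[-r,r]$, then $\sup_{\mathbb R}|\psi'|\le r\sup_{\mathbb R}|\psi|$.

In Lemmas 2–4 we assume $(U_1)$ with constant $c$ and fix a finite set $S$. Put

$$b=c/2,\qquad \eta=b^3/4,\qquad \Lambda=\big(14/(c^2\eta)\big)^2 .$$

**Lemma 2.** *For each $r>0$, there are unit vectors $u_x,v_x$, $x\in S$, in a space $\mathbb C^k$ such that*

$$\|u_x-u_y\|\le d(x,y)/r,\qquad u_x^*v_x\ge b,\qquad u_y^*v_x=0\ \text{ if }d(x,y)\ge r .$$

*Proof of Lemma 2.* Let $f$ be $c$-unpredictable at scale $r$. Let $G$ be a centered Gaussian vector with $\mathbb EG(x)G(y)=r^{-2}\mathbb Ef(x)f(y)$, and let $\Theta$ be an independent uniform angle. In complex $L^2$, put $u_x=e^{i(\Theta+G(x))}$. These are unit vectors, and $\|u_x-u_y\|^2\le\mathbb E(G(x)-G(y))^2\le d(x,y)^2/r^2$.

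If $Z(x,r)$ is empty, take $v_x=u_x$. Otherwise fix $z\in Z(x,r)$. Let $\mathcal G$ be the $\sigma$-field generated by $u_z$ and by the differences $G(y)-G(z)$, $y\in Z(x,r)$. Each $u_y$ with $y\in Z(x,r)$ is $\mathcal G$-measurable.

The variable $u_z$ is independent of $G$. So, given $\mathcal G$, the difference $G(x)-G(z)$ is Gaussian, and its variance is at least $c^2$ by (3.1). Therefore

$$\|u_x-\mathbb E[u_x\mid\mathcal G]\|^2\ge1-e^{-c^2}\ge b^2 .$$

Let $v_x$ be $u_x-\mathbb E[u_x\mid\mathcal G]$ divided by its norm. Finally, identify the span of all these vectors with $\mathbb C^k$. ∎

**Lemma 3.** *For each $r>0$ and each probability vector $\mu$ on $S$, there are nonnegative vectors $q_x$ on $S$, of total mass at most one, such that*

$$\|q_x-q_y\|_{\ell^1}\le2d(x,y)/r,\qquad \sum_x\mu_x\sum_{z:\,d(x,z)<\Lambda r}q_x(z)\ge\eta. \tag{B.1}$$

*Proof of Lemma 3.* Let $U$ and $V$ be the matrices with rows $\sqrt{\mu_x}\,u_x^*$ and $\sqrt{\mu_x}\,v_x^*$. Then $\|U\|_2=\|V\|_2=1$. The matrix $\Phi=UV^*$ satisfies

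$$\Phi_{xy}=0\ \text{ if }d(x,y)\ge r,\qquad b\le\operatorname{tr}\Phi\le\|\Phi\|_1\le1 .$$

Put $T=(\Phi\Phi^*)^{1/4}$, so that $\|T\|_2^2=\operatorname{tr}T^2=\|\Phi\|_1$.

*The matrix $T$ is concentrated near the diagonal.* Let $f$ be any real 1-Lipschitz function on $S$, and let $E_t=\operatorname{diag}(e^{itf(x)})$. For any matrix $M$ of operator norm at most one, the function $t\mapsto\operatorname{tr}(ME_t\Phi E_t^*)$ is bounded by 1. Its frequencies are differences $f(x)-f(y)$ with $\Phi_{xy}\ne0$, so they lie in $[-r,r]$. By (iv) and duality,

$$\|E_t\Phi E_t^*-\Phi\|_1\le rt\qquad\text{for }t>0 .$$

Since $T^2=|\Phi^*|$, inequalities (i) and (ii) give

$$\sum_{x,y}|T_{xy}|^2\,\big|e^{it(f(x)-f(y))}-1\big|^2=\|E_tTE_t^*-T\|_2^2\le2\sqrt{rt}. \tag{B.2}$$

Now let $f$ be $c$-unpredictable at another scale $R$, and take $t=1/R$. If $R\le d(x,y)<2R$, then $\theta=(f(x)-f(y))/R$ satisfies $|\theta|\le2$. It also satisfies $\mathbb E\theta^2\ge c^2$, by (3.1) with all the weight on $y$. For $|\theta|\le2$ we have $|e^{i\theta}-1|^2\ge\theta^2/2$. Taking expectations in (B.2) yields

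$$\sum_{R\le d(x,y)<2R}|T_{xy}|^2\le4c^{-2}\sqrt{r/R}.$$

Summing over $R=2^j\Lambda r$, $j\ge0$, we obtain

$$\sum_{d(x,y)\ge\Lambda r}|T_{xy}|^2\le14c^{-2}\Lambda^{-1/2}=\eta. \tag{B.3}$$

*Construction of $q$.* The polar decomposition gives $\Phi=T^2O$ with $O$ unitary. Hence $T^3=(TU)(V^*O^*)$, and (iii) gives

$$2\sqrt\eta=b^{3/2}\le(\operatorname{tr}T^2)^{3/2}=\|T^3\|_{2/3}\le\|TU\|_1 .$$

Choose a matrix $J$ of operator norm at most one with $\operatorname{tr}(TUJ)=\|TU\|_1$, and put

$$q_x(z)=|(u_x^*J)_z|^2 .$$

The mass of $q_x$ is at most one. By the Cauchy–Schwarz inequality, $\|q_x-q_y\|_{\ell^1}\le2\|u_x-u_y\|\le2d(x,y)/r$.

Note that $|(UJ)_{xz}|^2=\mu_xq_x(z)$. Split the sum $\operatorname{tr}(TUJ)=\sum_{x,z}T_{zx}(UJ)_{xz}$ according to whether $d(x,z)<\Lambda r$. Using $\|T\|_2\le1$, $\|UJ\|_2\le1$ and (B.3), we get

$$2\sqrt\eta\le\Big(\sum_{d(x,z)<\Lambda r}\mu_xq_x(z)\Big)^{1/2}+\sqrt\eta .$$

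This proves (B.1). ∎

**Lemma 4.** *Let $A=12\Lambda/\eta$. For each $s>0$, there are probability vectors $\pi_x$ on $S$, with $\pi_x$ supported within distance $s$ of $x$, such that $\|\pi_x-\pi_y\|_{\ell^1}\le A\,d(x,y)/s$.*

*Proof of Lemma 4.* Take $r=s/(2\Lambda)$. The families $(q_x)$ of nonnegative vectors of mass at most one that satisfy the first inequality in (B.1) form a compact convex set. By Lemma 3 and the minimax theorem, one such family satisfies the second inequality for all $\mu$ at once. Thus every $q_x$ has mass at least $\eta$ within distance $\Lambda r$ of $x$.

Put

$$q'_x(z)=q_x(z)\min\big\{1,\ (2-d(x,z)/(\Lambda r))_+\big\}.$$

This vector has mass at least $\eta$ and is supported within distance $s$ of $x$. Moreover, $\|q'_x-q'_y\|_{\ell^1}\le3d(x,y)/r$. Normalizing it to a probability vector $\pi_x$ multiplies this bound by at most $2/\eta$. ∎

*Proof of Theorem 3.*

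*Property $(U_1)$ implies decomposability.* This step uses the correlated sampling of Kleinberg and Tardos (2002), followed by a majority vote. Separating and padded partitions are also compared in Lee and Naor (2005), and we claim no novelty for passing from one to the other.

Let $\pi$ and $\pi'$ be given by Lemma 4 at the scales $s$ and $8As$. Draw independent uniform points $(z_i,t_i)$ of $S\times[0,1]$. Give $x$ the label $\ell(x)=z_i$, where $i$ is the first index with $t_i<\pi'_x(z_i)$. Then $d(x,\ell(x))\le8As$. By considering the first point accepted by $x$ or $y$, we see that

$$\mathbb P(\ell(x)\ne\ell(y))\le1-\frac{\sum_z\min(\pi'_x(z),\pi'_y(z))}{\sum_z\max(\pi'_x(z),\pi'_y(z))}\le\|\pi'_x-\pi'_y\|_{\ell^1}\le\frac{d(x,y)}{8s}.$$

For each $w\in S$, form the cell of those $y$ with $\pi_y\{z:\ell(z)=w\}>1/2$. These cells are disjoint. Let each remaining point be a cell by itself. A point in the cell of $w$ lies within $s+8As$ of $w$, so all cells have diameter at most $18As$.

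Fix $x$. Since $\pi_x$ is supported within distance $s$ of $x$, the expectation of $\pi_x\{z:\ell(z)\ne\ell(x)\}$ is at most $1/8$. By Markov's inequality, with probability at least $1/2$,

$$\pi_x\{z:\ell(z)=\ell(x)\}>3/4 .$$

On this event, every $y$ with $d(x,y)\le s/(4A)$ satisfies $\pi_y\{z:\ell(z)=\ell(x)\}>1/2$, and so lies in the same cell as $x$. As $s$ is arbitrary, Definition 1 holds with $\beta=72A^2$. This is an absolute constant times $c^{-26}$.

*Property $(U)$ implies the snowflake condition.* For related criteria, see Tyson and Wu (2005). Let $S$ be finite, and let $f$ be $c$-unpredictable at all the nonzero distances occurring in $S$. Put $\delta(x,y)=\|f(x)-f(y)\|_{L^2}$. Then $c\,d\le\delta\le d$.

Take three distinct points $x,y,z$. Apply (3.1) at $y$, with $r=\min(d(x,y),d(y,z))$. It shows that, in $L^2$, the distance from $f(y)$ to the line through $f(x)$ and $f(z)$ is at least $c\min(\delta(x,y),\delta(y,z))$. By Pythagoras' theorem,

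$$\delta(x,z)\le\big(1+\sqrt{1-c^2}\big)\max\big(\delta(x,y),\delta(y,z)\big).$$

Define $p$ by $(1+\sqrt{1-c^2})^p=2$, so that $p>1$. Frink's (1937) lemma states that a symmetric nonnegative function $e$, vanishing exactly on the diagonal and satisfying $e(x,z)\le2\max(e(x,y),e(y,z))$, obeys

$$e(x_0,x_k)\le4\sum_{i=1}^ke(x_{i-1},x_i).$$

Apply it to $e=\delta^p$. This gives (2.3) on $S$ with $D=4c^{-p}$. Neither $p$ nor $D$ depends on $S$, so $\mathscr X$ is a snowflake. ∎
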